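# Overidentification Tests in Partially Identified Models: An Euler Characteristic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimized GMM criterion is usually compared with a chi-squared distribution whose degrees of freedom, $q\ge 1$, equal the number of moments minus the number of parameters. This paper determines when the comparison remains valid if those parameters are only set identified. We consider a fixed data generating process, efficient weighting, asymptotically Gaussian sample moments, and continuously differentiable population moments that grow at least linearly away from their zero set. The classical critical value is asymptotically valid for every covariance structure if and only if some connected component of the zero set lies within the compact parameter space and has odd Euler characteristic. Otherwise some covariance structure adds at least one full degree of freedom. When the identified set is a closed connected manifold of dimension at most three, we find the least favorable null distribution exactly. For linear moments with unrestricted nonsingular variances, the continuously updated $J$-test is valid at every fixed null distribution if and only if the largest power of two dividing $q$ exceeds the number of parameters. The main tool is a chi-squared bound for the minimum norm of a Gaussian section of a vector bundle.

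**Keywords:** Partial identification; Overidentifying restrictions; Continuous updating; Stiefel–Whitney classes; Waist inequalities.

**JEL classification:** C12, C14, C36

## 1 Introduction

A common way to test a value $\widetilde\theta$ of a parameter of interest is to minimize a GMM criterion over the remaining parameters. Escanciano and Zhu (2012), henceforth EZ, develop this test for the model

$$E[\psi(W,\theta,h_0,\tau)]=0,\qquad \psi\in\mathbb R^{d_\psi},\quad \tau\in\mathcal T\subset\mathbb R^{d_\tau},$$

where $h_0$ is estimated in a first step and $\tau$ need not be identified. Write $M(\tau)$ and $M_n(\tau)$ for the population and sample moments at $\widetilde\theta$. With a weight that may depend on $\tau$, the square of their statistic is

$$J_n:=\inf_{\tau\in\mathcal T}\ n\,M_n(\tau)'\,\widehat\Xi(\tau)\,M_n(\tau). \tag{1}$$

Their Theorem 3.4 expresses its null limit as the minimum of a squared Gaussian norm over $\widetilde{\mathcal T}:=\{\tau\in\mathcal T:M(\tau)=0\}$. If $\widetilde{\mathcal T}$ is one regular interior point and the weight is efficient, the limit is the $\chi^2_q$ distribution of Sargan (1958) and Hansen (1982), with $q:=d_\psi-d_\tau$. EZ remark, without proof, that chi-squared critical values are conservative in the general case.

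Two forces bear on this remark. On a $j$-dimensional identified set the Jacobian loses $j$ in rank, so the statistic computed near any single point has $q+j$ degrees of freedom. Against this, there is a $j$-dimensional family of points over which to minimize. We ask: *for which identified sets is the minimization guaranteed to recover the lost degrees of freedom, whatever the covariance of the moments?*

Under the smoothness and minorant conditions of EZ, the answer is topological. Let $q\geq1$, and suppose for now that $\widetilde{\mathcal T}$ is interior to $\mathcal T$. The limit of $J_n$ is stochastically dominated by $\chi^2_q$ for every covariance structure exactly when **some component of $\widetilde{\mathcal T}$ has odd Euler characteristic** (Theorem 3.2). A point qualifies, which is the classical case. So does a real projective plane. A circle, a sphere, a torus and every closed manifold of odd dimension fail, and for them the limit can be at least as large as $\chi^2_{q+1}$.

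The positive part rests on an inequality of separate interest (Theorem 3.1). If a vector bundle of rank $e$ has a nonzero Stiefel–Whitney class in degree $i$, then the minimum squared norm of any standardized, centered, continuous Gaussian section is dominated by $\chi^2_{e-i}$. No restriction is placed on correlations across points. The inequality also gives exact least favorable distributions for low-dimensional identified sets (Theorems 3.3 and 4.1).

Tests in underidentified linear models go back to Sargan (1959); see also Phillips (1989) and Arellano, Hansen and Sentana (2012). The established domination results restrict the covariance. This is so in Cragg and Donald (1993), and in the work of Guggenberger, Kleibergen, Mavroeidis and Chen (2012) and Guggenberger, Kleibergen and Mavroeidis (2024) on homoskedastic and Kronecker structures. The last two papers also cover weak identification, which we do not.

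Particular failures of the classical count are known as well. Shapiro (1986) shows that with redundant parameters one should subtract the rank of the Jacobian. Dovonon and Renault (2013) find over-rejection under second-order identification, where the minorant condition fails. Chen and Fang (2019) give a covariance matrix under which a standard rank test over-rejects at a rank-deficient null. Loh (2024) derives limit distributions for a general class of such statistics. Inoue, Jordà and Kuersteiner (2025) state that the classical critical value is valid without any identification requirement. Theorem 4.1(ii) gives i.i.d. normal linear models in which it over-rejects, so a statement of that kind needs a further restriction. We know of no earlier necessary and sufficient condition for validity under arbitrary covariance.

The proof of Theorem 3.1 uses Gromov's (2003) method of partitioning space into thin convex pieces; see also Memarian (2011) and Klartag (2017). The closest result is Theorem 4.2 of Akopyan and Karasev (2020), on neighborhoods of the zero set of an odd map into $\mathbb R^p$. Our set is a union of linear subspaces and is not given as such a zero set. We therefore prove a partition lemma for vector bundles, borrowing their idea of centrally symmetric partitions. Its recursion is the quadratic construction behind Steenrod squares, which Guth (2009) applied to related problems.

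Section 2 gives three examples. Section 3 states the general results, Section 4 treats linear models, and Section 5 concludes. All proofs are in the Appendix.

## 2 Motivational Examples

**Example 1 (A Circle)** Let $\tau\in\mathbb R^2$, $W\sim N(0,I_3)$ and $\psi(W,\tau)=(|\tau|^2-1,0,0)'+W$, with $\mathcal T$ a large ball. Here $q=1$ and $\widetilde{\mathcal T}$ is the unit circle. Only the first moment can be fitted, so $J_n\rightsquigarrow\chi^2_2$, and a nominal 5% test rejects about 15% of the time. The residual noise is the same at every point of the circle, so minimizing along the circle gains nothing.

**Example 2 (An Unidentified Direction)** Let $\tau$ range over a large ball of symmetric $k\times k$ matrices, and let

$$M(\tau)=\big(\operatorname{vech}(\tau^2-\tau)',\ \operatorname{tr}\tau-1\big)'.$$

Again $q=1$. The moments say that $\tau=\lambda\lambda'$ for a unit vector $\lambda$ and reveal nothing about its direction. Thus $\widetilde{\mathcal T}$ is the real projective space $\mathbb{RP}^{k-1}$. One might expect a suitable choice of noise to break the classical test for every $k\ge2$, as in Example 1. This is true for even $k$ and false for odd $k$. For $k=2,3,4$, the least favorable limits turn out to be $\chi^2_2$, $\chi^2_1$ and $\chi^2_4$.

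**Example 3 (Normalization)** In the linear model $E[\Psi(W)]\tau=0$, the vector $\tau$ is determined at best up to scale. This is an instance of the normalization problem in Example 4 of EZ. The continuously updated criterion of Hansen, Heaton and Yaron (1996) is scale invariant, so both the parameter space and the identified set are projective spaces. Section 4 works out this case.

## 3 Inference

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $d(\cdot,\cdot)$ for the distance from a point to a set. The relation $U\le_{st}U'$ means $\Pr(U>x)\le\Pr(U'>x)$ for all $x$, and $\chi_0^2:=0$. A closed manifold is a compact manifold without boundary. The tangent bundle of $S$ is $TS$, and its Euler characteristic is $\operatorname{eu}(S)$. As a vector bundle, $\mathbb R^p$ denotes the trivial bundle of rank $p$.

### 3.1 The Limit Distribution and the Residual Bundle

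**Assumption A1:** $\mathcal T$ is compact, and $M$ is continuously differentiable on an open set $\mathcal O\supset\mathcal T$, with Jacobian $V(\tau)$ and zero set $\mathcal Z\subset\mathcal O$. In addition:

(i) $\widetilde{\mathcal T}=\mathcal Z\cap\mathcal T$ is nonempty and is the closure of $\mathcal Z\cap\operatorname{int}\mathcal T$.

(ii) There are $c,\delta>0$ such that $|M(\tau)|\ge c\min\{d(\tau,\mathcal Z),\delta\}$ on $\mathcal O$.

Call a process $G$ on $\mathcal T$ *admissible* if it is $\mathbb R^{d_\psi}$-valued, centered and Gaussian, has continuous paths, and has nonsingular variance $\Omega(\tau)$ at every $\tau$.

**Assumption A2:** $\sqrt n(M_n-M)\rightsquigarrow G$ in $\ell^\infty(\mathcal T)^{d_\psi}$ for an admissible $G$, and $\sup_\tau\|\widehat\Xi(\tau)-\Omega(\tau)^{-1}\|=o_P(1)$.

When $\widetilde{\mathcal T}\subset\operatorname{int}\mathcal T$, A1 amounts to the null hypothesis and Assumption A4(i)–(ii) of EZ. Our formulation also lets the zero set cross the boundary of $\mathcal T$. Any effect of estimating $h_0$ is included in $G$, and A2 does not require independent observations.

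For $\tau\in\mathcal Z$, let $\mathcal E_\tau\subset\mathbb R^{d_\psi}$ be the orthogonal complement of the range of $V(\tau)$. It consists of the combinations of moments that a small change in $\tau$ cannot fit. We call $\mathcal E$ the *residual bundle*. It depends only on $M$.

**Proposition 3.1** *Let A1 hold.*

*(i) Each connected component $S$ of $\mathcal Z$ is open in $\mathcal Z$ and is a $C^1$ submanifold with tangent spaces $\ker V(\tau)$. If $\dim S=j$, then $\mathcal E$ is a vector bundle of rank $q+j$ over $S$.*

*(ii) If $q\ge1$, then $\mathcal E|_S$ is isomorphic to $TS\oplus\mathbb R^q$.*

*(iii) If A2 also holds, then*

$$J_n\rightsquigarrow J(G):=\min_{\tau\in\widetilde{\mathcal T}}\ \min_{v\in\mathbb R^{d_\tau}}\ \big(G(\tau)+V(\tau)v\big)'\,\Omega(\tau)^{-1}\big(G(\tau)+V(\tau)v\big).$$

This proposition is preparatory. Part (i) is a version of an observation of Rebjock and Boumal (2023) on quadratic growth. Part (ii) computes what intersection theory calls an excess bundle (Fulton, 1984). Part (iii) is EZ's Theorem 3.4 with a variable weight.

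Let $Q_\tau$ be the orthogonal projection onto $\mathcal E_\tau$. The usual formula for generalized least squares residuals gives

$$J(G)=\min_{\tau\in\widetilde{\mathcal T}}|X(\tau)|^2,\qquad X(\tau):=\big(Q_\tau\Omega(\tau)Q_\tau\big)^{-1/2}Q_\tau G(\tau), \tag{2}$$

where the inverse square root is taken on $\mathcal E_\tau$. Thus $X$ is a continuous Gaussian section of $\mathcal E$, standard normal in each fiber.

### 3.2 A Chi-Squared Bound for Gaussian Sections

A real vector bundle $\mathcal E$ of rank $e$ over a space $T$ has Stiefel–Whitney classes $w_i(\mathcal E)$ in the singular cohomology groups $H^i(T;\mathbb Z_2)$, with $w_0=1$; see Milnor and Stasheff (1974). They measure twisting. For instance, $w_1\neq0$ means that $\mathcal E$ is not orientable. In general, $w_i\ne0$ rules out $e-i+1$ continuous sections that are linearly independent at every point.

**Theorem 3.1** *Let $T$ be a compact metric space and $\mathcal E\subset T\times\mathbb R^d$ a vector bundle of rank $e$. Let $X$ be a centered Gaussian process with continuous paths, such that $X(\tau)\in\mathcal E_\tau$ and $\operatorname{Var}X(\tau)\le I_d$ for all $\tau$. If $w_i(\mathcal E)\ne0$, then*

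$$\min_{\tau\in T}|X(\tau)|^2\ \le_{st}\ \chi^2_{e-i}.$$

**Remark 3.1** The theorem is a quantitative form of the obstruction just mentioned. If there were $e-i+1$ orthonormal sections, combining them with independent standard normal coefficients would give a process whose squared norm is constant in $\tau$ and distributed as $\chi^2_{e-i+1}$.

### 3.3 Validity of the Classical Critical Value

Call a component of $\mathcal Z$ *enclosed* if it is contained in $\mathcal T$. An enclosed component is a closed manifold. If $\widetilde{\mathcal T}\subset\operatorname{int}\mathcal T$, the enclosed components are simply the components of $\widetilde{\mathcal T}$. For given population moments $M$, define the worst-case tail

$$\overline F(x):=\sup\{\Pr(J(G)>x):G\text{ admissible}\}.$$

**Theorem 3.2** *Let A1 hold and $q\ge1$.*

*(i) If some enclosed component has odd Euler characteristic, then $\overline F(x)=\Pr(\chi^2_q>x)$ for all $x$.*

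*(ii) Otherwise there is an admissible $G$ with $\chi^2_{q+1}\le_{st}J(G)$.*

*The process attaining the supremum in (i), and the process in (ii), can be taken to have $\Omega\equiv I$. They arise from i.i.d. sampling of $\psi(W,\tau)=M(\tau)+A(\tau)W$, with $A$ continuous and $W$ a finite-dimensional standard normal vector.*

Let $c_{q,\alpha}$ be the $1-\alpha$ quantile of $\chi^2_q$.

**Corollary 3.1** *Let $M$ satisfy A1, with $q\ge1$ and $\alpha\in(0,1)$. Then $\limsup_n\Pr(J_n>c_{q,\alpha})\le\alpha$ for every sampling scheme satisfying A2 if and only if some enclosed component has odd Euler characteristic.*

The same condition therefore decides whether the confidence set obtained by inverting the test is guaranteed to cover $\widetilde\theta$. Because the counterexamples have $\Omega\equiv I$, they apply to the fixed-weight statistic of EZ as well.

**Remark 3.2** A component cut by the boundary of $\mathcal T$ gives no protection, whatever the Euler characteristic of the part inside. For example, if $\widetilde{\mathcal T}$ is a segment of a line crossing $\mathcal T$, case (ii) applies.

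### 3.4 Least Favorable Distributions

For a closed connected manifold $S$, let $\omega(S)$ be the largest $i$ with $w_i(TS)\neq0$. Let $s(S)$ be its stable span, the largest $s$ such that $TS\oplus\mathbb R$ has $s+1$ pointwise independent sections.

**Theorem 3.3** *Let A1 hold with $q\ge1$, and let $\widetilde{\mathcal T}$ be a single enclosed component $S$ of dimension $j$. Then for all $x$,*

$$\Pr\big(\chi^2_{q+s(S)}>x\big)\ \le\ \overline F(x)\ \le\ \Pr\big(\chi^2_{q+j-\omega(S)}>x\big).$$

*The two bounds coincide if $j\le3$, if $\omega(S)\ge j-1$, or if $TS\oplus\mathbb R$ is trivial.*

In particular, the least favorable distribution is exactly chi-squared in the following cases.

| Closed connected identified set | Degrees of freedom |
|---|---|
| Odd Euler characteristic, any dimension | $q$ |
| Circle | $q+1$ |
| Nonorientable surface with even Euler characteristic | $q+1$ |
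| Orientable surface | $q+2$ |
| Sphere or Lie group of dimension $j\geq 1$ | $q+j$ |

The rank-corrected count $d_\psi-\operatorname{rank}V=q+j$ is always valid here. Theorem 3.3 reduces it by $\omega(S)$ without using any information about correlations across $\tau$.

In Example 2, A1(ii) follows by rounding the eigenvalues of $\tau$ to $0$ or $1$. The claims made there then follow because $\operatorname{eu}(\mathbb{RP}^{k-1})$ is $1$ for odd $k$ and $0$ for even $k$, while $\mathbb{RP}^1$ and $\mathbb{RP}^3$ are Lie groups.

## 4 The Normalization Example Revisited

**Assumption A3:** The matrices $\Psi_i=\Psi(W_i)$ are i.i.d. of size $d_\psi\times(d_\tau+1)$, with finite second moments, and $q=d_\psi-d_\tau\ge1$. The variance $\Omega(\tau)$ of $\Psi_i\tau$ is nonsingular for all $\tau\neq0$. The kernel of $\Pi:=E[\Psi_i]$ has dimension $j+1$ for some $j\in\{0,\dots,d_\tau\}$.

There are $d_\tau$ free parameters after normalization, and $j$ is the degree of underidentification. Let $J_n$ be (1) with $M_n(\tau)=n^{-1}\sum_i\Psi_i\tau$, with $\widehat\Xi(\tau)$ the inverse sample variance of $\Psi_i\tau$, and with the infimum taken over $\tau\ne0$. Define

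$$\nu(q,j):=\min\Big\{t\ge q:\ \binom{q+j}{t}\text{ is odd}\Big\}.$$

**Theorem 4.1** *Under A3, $J_n$ has a weak limit $J$. Let $\overline F_\Pi(x)$ be the supremum of $\Pr(J>x)$ over the distributions satisfying A3 with mean $\Pi$. Then for all $x$:*

*(i) $\overline F_\Pi(x)\le\Pr(\chi^2_{\nu(q,j)}>x)$.*

*(ii) If $\binom{q+j}{q}$ is even, then $\overline F_\Pi(x)\ge\Pr(\chi^2_{q+1}>x)$.*

*(iii) Equality holds in (i) if $\binom{q+j}{q}$ is odd or if $j\le8$.*

*Parts (ii) and (iii) remain true if the supremum is restricted to normal $\Psi_i$ with nonsingular $\operatorname{Var}(\operatorname{vec}\Psi_i)$.*

The parity condition differs from that of Theorem 3.2 because the moments change sign with $\tau$. It is the Stiefel–Hopf condition from the theory of bilinear maps; see Shapiro (2000, Chapter 12).

More underidentification need not be worse. With $q=1$ and $j=0,1,2,3$, the least favorable degrees of freedom are $1,2,1,4$. The worst-case rejection rates of a nominal 5% test are then about 5%, 15%, 5% and 43%.

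Since $j$ is usually unknown, the next result covers all of its values at once.

**Corollary 4.1** *Fix $d_\tau$, $q\ge1$ and $\alpha\in(0,1)$. Then $\limsup_n\Pr(J_n>c_{q,\alpha})\le\alpha$ at every distribution satisfying A3 if and only if the largest power of two dividing $q$ exceeds $d_\tau$.*

With one free parameter, the condition is that $q$ be even. With two or three, it is that $q$ be a multiple of four.

**Remark 4.1** The lower bounds let the covariance of $\operatorname{vec}\Psi_i$ range freely. A particular model may restrict it, as single-equation instrumental variables models with i.i.d. data do. The upper bound then still holds, but it need not be attained.

## 5 Conclusions

Under a minorant condition, the degrees of freedom lost to set identification correspond to the tangent directions of the identified set. Minimization is guaranteed to recover all of them exactly when an enclosed component has odd Euler characteristic. Lower Stiefel–Whitney classes guarantee a partial recovery.

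The results have three limits. First, they concern a fixed data generating process. Drifting sequences can give $X$ a nonzero mean, and Theorem 3.1 uses the symmetry of a centered process. Second, singular zero sets are excluded by A1(ii). Third, the bounds in Theorem 3.3 need not meet in dimension four and above, and we do not know whether the least favorable distribution is then always chi-squared.

## 6 Appendix: Mathematical Proofs

We use the following standard facts. Manifolds and bundles are given compatible smooth structures where needed.

**(T1)** Every class in $H_i(T;\mathbb Z_2)$ is the image of the fundamental class of a closed smooth $i$-manifold under a continuous map into $T$ (Thom, 1954).

**(T2)** Over a CW complex of dimension $m$, a bundle of rank $m+p$ has a trivial summand of rank $p$. Two stably isomorphic bundles of the same rank, greater than $m$, are isomorphic (Husemoller, 1994, Chapter 9).

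**(T3)** For a bundle of rank $m$ over a closed $m$-manifold $Y$, $\langle w_m,[Y]\rangle$ is the parity of the number of zeros of any transversal section. We call the bundle *odd* if this number is odd. Every continuous section of an odd bundle has a zero. The tangent bundle is odd if and only if $\operatorname{eu}(Y)$ is odd (Milnor and Stasheff, 1974, §§9–12).

**(T4)** A connected manifold has a nowhere vanishing vector field if it is noncompact, or closed of odd dimension. If $S$ is closed and orientable with $\dim S\le3$, then $TS\oplus\mathbb R$ is trivial.

**(T5)** Let $i$ be even with $2\le i<e$. A bundle of rank $e$ over a CW complex has $e-i+1$ independent sections over the $i$-skeleton if $w_i=0$ (Milnor and Stasheff, 1974, §12).

The three lemmas below prepare the proof of Theorem 3.1. Fix integers $N>p\ge1$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Write $B(x,r)$ for a closed ball, and put $B:=B(0,\Lambda)$. Let $\mathcal C$ be the family of compact convex subsets of $B$ with nonempty interior, with the metric $\gamma(C\triangle C')$. Write $\gamma_C$ for $\gamma$ conditioned on $C$.

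For a unit vector $u$, let $C^u$ be the part of $C$ where $u'\xi$ is at least its median under $\gamma_C$. The sets $C^u$ and $C^{-u}$ *bisect* $C$, and $(-C)^{-u}=-C^u$. The median is unique, so $(C,u)\mapsto C^u$ is continuous.

Let $L_1,\dots,L_k$ be subspaces of dimension $p+1$. An *$(L_1,\dots,L_k)$-partition* of a set in $\mathcal C$ is obtained in $k$ rounds. In round $l$, every current cell is bisected with its own normal $u\in L_l$.

**Lemma A1:** *Let $\mathcal E$ be a bundle of rank $m+p$ over a closed $m$-manifold $Y$, with $\langle w_m(\mathcal E),[Y]\rangle=1$. Let $A(y):\mathbb R^N\to\mathcal E_y$ be linear and continuous in $y$, and put $K:=\bigcup_y\ker A(y)$. Let $\zeta:\mathcal C\to\mathbb R^N$ be continuous, with $\zeta(-C)=-\zeta(C)$. Then for any $L_1,\dots,L_k$, some half-ball $B^u$ has an $(L_1,\dots,L_k)$-partition all of whose final cells satisfy $\zeta(C)\in K$.*

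Proof: We build an odd bundle with a section whose zeros are the desired partitions.

*Step 1: Doubling.* Put $Y_0:=Y$ and $\mathcal E_0:=\mathcal E$. With $\mathbb S^p$ the unit sphere of $\mathbb R^{p+1}$, define

$$Y_l:=(\mathbb S^p\times Y_{l-1}\times Y_{l-1})/\!\sim,\qquad \mathcal E_l:=(\mathbb S^p\times\mathcal E_{l-1}\times\mathcal E_{l-1})/\!\sim,$$

where $(u,y_1,y_2)\sim(-u,y_2,y_1)$ in both cases. This involution is free, so $Y_l$ is a closed manifold and $\mathcal E_l$ is a vector bundle over it.

We claim that $\mathcal E_l=\mathcal D_l\oplus\mathbb R^p$, where $\mathcal D_l$ has rank $\dim Y_l$ and is odd. For $l=0$ this follows from (T2) and $w_m(\mathcal D_0)=w_m(\mathcal E)$.

For the induction step, write an element of $\mathcal E_l$ as $[u,(f_1,a_1),(f_2,a_2)]$, with $f_1,f_2\in\mathcal D_{l-1}$ and $a_1,a_2\in\mathbb R^p$. The sum $a_1+a_2$ is well defined and gives the trivial summand. With $b:=a_1-a_2$, the complementary summand is

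$$\mathcal D_l:=(\mathbb S^p\times\mathcal D_{l-1}\times\mathcal D_{l-1}\times\mathbb R^p)/\!\sim,\qquad (u,f_1,f_2,b)\sim(-u,f_2,f_1,-b).$$

Its rank is $2\dim Y_{l-1}+p=\dim Y_l$. Let $z$ be a transversal section of $\mathcal D_{l-1}$, with an odd number $n_0$ of zeros. Let $\bar u\in\mathbb R^p$ denote the first $p$ coordinates of $u$. Then

$$[u,y_1,y_2]\mapsto[u,z(y_1),z(y_2),\bar u]$$

is a well-defined transversal section of $\mathcal D_l$. It has $2n_0^2$ zeros before the identification and $n_0^2$ after it. This proves the claim.

*Step 2: Central symmetry.* Let $\sigma$ act as the identity on $Y_0$ and as multiplication by $-1$ on $\mathcal E_0$. On $Y_l$ and $\mathcal E_l$, set $\sigma[u,y_1,y_2]:=[-u,\sigma y_1,\sigma y_2]$. By induction, $\sigma$ is a bundle involution that preserves $\mathcal D_l$ and negates the coordinate in the summand $\mathbb R^p$. Define

$$\overline Y:=(\mathbb S^p\times Y_k)/\!\approx,\qquad\overline{\mathcal E}:=(\mathbb S^p\times\mathcal E_k)/\!\approx,\qquad (u,y)\approx(-u,\sigma y).$$

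The rank of $\overline{\mathcal E}$ equals $\dim\overline Y$. The splitting of $\mathcal E_k$ descends to a splitting $\overline{\mathcal E}=\overline{\mathcal D}\oplus\overline{\mathcal R}$, with $\overline{\mathcal R}$ of rank $p$.

The formula $\bar u$ defines a section of $\overline{\mathcal R}$. It vanishes transversally along one copy of $Y_k$, over which $\overline{\mathcal D}$ restricts to $\mathcal D_k$. Take a transversal section of $\mathcal D_k$ on this copy and extend it smoothly to a section of $\overline{\mathcal D}$. Together the two sections form a transversal section of $\overline{\mathcal E}$ with an odd number of zeros. Hence $\overline{\mathcal E}$ is odd.

*Step 3: The section.* Fix linear isometries $\iota_l:\mathbb R^{p+1}\to L_{k+1-l}$. For $C\in\mathcal C$, define sections of $\mathcal E_l$ by $\varphi_0(C,y):=A(y)\zeta(C)$ and

$$\varphi_l(C,[u,y_1,y_2]):=\big[u,\ \varphi_{l-1}(C^{\iota_lu},y_1),\ \varphi_{l-1}(C^{-\iota_lu},y_2)\big].$$

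These are well defined and jointly continuous. Because $\zeta(-C)=-\zeta(C)$ and $(-C)^{-u}=-C^u$, induction gives

$$\varphi_l(-C,\sigma y)=\sigma\varphi_l(C,y).$$

Embed $\mathbb R^{p+1}$ isometrically in $\mathbb R^N$. Since $B^{-u}=-B^u$, the map $[u,y]\mapsto[u,\varphi_k(B^u,y)]$ is a continuous section of $\overline{\mathcal E}$. By (T3) it has a zero. Unwinding the recursion at that zero gives an $(L_1,\dots,L_k)$-partition of $B^u$ and, for each final cell $C$, a point $y_C\in Y$ with $A(y_C)\zeta(C)=0$. ■

Let $\lambda(C)$ be the $(p+1)$-th largest eigenvalue of the covariance matrix of $\gamma_C$, and let $D:=\binom{N}{p+1}$.

**Lemma A2:** *Let $k=tD$, and let $L_1,\dots,L_k$ list each $(p+1)$-dimensional coordinate subspace $t$ times. For any $(L_1,\dots,L_k)$-partition of a half-ball, the average of $\lambda(C)^{p+1}$ over the final cells is at most $2D\Lambda^{2p+2}/\sqrt t$.*

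Proof: Draw $\xi$ from $\gamma$ conditioned on the half-ball, so that all final cells are equally likely. Let $\mathcal F_l$ be generated by the cells after round $l$. Put $b_l:=E[\xi|\mathcal F_l]$ and $\Sigma:=\operatorname{Var}(\xi|\mathcal F_k)$. Orthogonality of martingale increments gives $\sum_lE|b_l-b_{l-1}|^2\le\Lambda^2$. Hence, for each coordinate subspace $L$, some round $l$ with $L_l=L$ has $E|b_l-b_{l-1}|\le\Lambda/\sqrt t$.

Let $u$ and $\mu$ be the normal and the median used in that round on the cell containing $\xi$. Both are $\mathcal F_{l-1}$-measurable. If $a_+\ge a_-$ are the means of $u'\xi$ on the two halves, then

$$E\big[|u'\xi-\mu|\,\big|\,\mathcal F_{l-1}\big]=(a_+-a_-)/2=|u'(b_l-b_{l-1})|.$$

Since $|u'\xi-\mu|\le2\Lambda$, we obtain

$$E[u'\Sigma u]\le E[(u'\xi-\mu)^2]\le2\Lambda^2/\sqrt t.$$

The principal submatrix $\Sigma_L$ has smallest eigenvalue at most $u'\Sigma u$, and all its eigenvalues are at most $\Lambda^2$. Thus $E[\det\Sigma_L]\le2\Lambda^{2p+2}/\sqrt t$. Finally, $\sum_L\det\Sigma_L$ is the elementary symmetric polynomial of degree $p+1$ in the eigenvalues of $\Sigma$. On the cell $C$ it is therefore at least $\lambda(C)^{p+1}$. ■

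**Lemma A3:** *For $C\in\mathcal C$ and $r,\eta>0$,*

$$\max_{x\in B}\gamma_C\big(B(x,r+\eta)\big)\ \ge\ \Pr(\chi^2_p\le r^2)-N\lambda(C)/\eta^2.$$

Proof: Let $\xi\sim\gamma_C$. Write $\xi=(\xi_1,\xi_2)$ in an orthonormal eigenbasis of its covariance, where $\xi_1\in\mathbb R^p$ corresponds to the $p$ largest eigenvalues. By Prékopa's (1973) theorem that marginals of log-concave functions are log-concave, the density of $\xi_1$ is the standard normal density $\phi_p$ times a log-concave function. It is upper semicontinuous with compact support, so it has a mode $x_1$.

We center at the mode, as Gromov (2003) does. Write the density at $x_1+y$ as $\phi_p(y)h(y)$. Then $h$ is log-concave, and for $0<\beta<1$,

$$h(y)^\beta h(0)^{1-\beta}\le h(\beta y)\le h(0)e^{\beta^2|y|^2/2}.$$

Thus $h(y)\le h(0)e^{\beta|y|^2/2}$, and letting $\beta\to0$ gives $h(y)\le h(0)$. So $h$ is nonincreasing along rays from the origin. The density of $|\xi_1-x_1|$ is therefore the $\chi_p$ density times a nonincreasing function, which implies

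$$\Pr(|\xi_1-x_1|\le r)\ge\Pr(\chi^2_p\le r^2).$$

With $x_2:=E[\xi_2]$, Chebyshev's inequality gives $\Pr(|\xi_2-x_2|>\eta)\le N\lambda(C)/\eta^2$. The bound thus holds at $x=(x_1,x_2)$. Projecting $x$ onto $B$ does not increase its distance to any point of $C$. ■

PROOF OF PROPOSITION 3.1: (i) Fix $\tau_0\in\mathcal Z$, and let $P_0$ be the orthogonal projection onto the range of $V(\tau_0)$. By the implicit function theorem, $\mathcal Z':=\{P_0M=0\}$ is a $C^1$ manifold near $\tau_0$, with tangent space $\ker V(\tau_0)$ at $\tau_0$. It contains $\mathcal Z$.

The derivative of $(I-P_0)M$ vanishes at $\tau_0$, so this map is $c/2$-Lipschitz on a small ball around $\tau_0$. Let $\tau\in\mathcal Z'$ be close to $\tau_0$, and let $\pi$ be a nearest point of $\mathcal Z$. Then

$$c|\tau-\pi|\le|M(\tau)|=|(I-P_0)(M(\tau)-M(\pi))|\le(c/2)|\tau-\pi|.$$

Hence $\tau=\pi$, and $\mathcal Z=\mathcal Z'$ near $\tau_0$. On a component of dimension $j$, $V$ therefore has constant rank $d_\tau-j$. This proves (i).

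(ii) Let $\mathcal N$ be the normal bundle of $S$ in $\mathbb R^{d_\tau}$. The Jacobian maps $\mathcal N$ isomorphically onto the orthogonal complement of $\mathcal E$. Consequently

$$\mathcal E\oplus\mathbb R^{d_\tau}\cong\mathcal E\oplus\mathcal N\oplus TS\cong\mathbb R^{d_\psi}\oplus TS.$$

So $\mathcal E$ and $TS\oplus\mathbb R^q$ are stably isomorphic. Their rank is $q+j>j$, and (T2) applies.

(iii) Write $|a|^2_\Xi:=a'\Xi a$. Consider nonrandom sequences $g_n\to g$ and $\Xi_n\to\Omega^{-1}$, converging uniformly, with $g$ continuous. By the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), it suffices to show that

$$f_n:=\inf_{\tau\in\mathcal T}|\sqrt nM(\tau)+g_n(\tau)|^2_{\Xi_n(\tau)}\ \to\ \min_{\widetilde{\mathcal T}}\kappa,\qquad\kappa(\tau):=\min_v|g(\tau)+V(\tau)v|^2_{\Omega(\tau)^{-1}}.$$

The function $\kappa$ is continuous on $\widetilde{\mathcal T}$, because $V$ has locally constant rank there. For $\tau\in\mathcal Z\cap\operatorname{int}\mathcal T$, evaluating the criterion at $\tau+v/\sqrt n$ gives $\limsup f_n\le\kappa(\tau)$. By A1(i), $\limsup f_n\le\min\kappa$.

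Conversely, let $\tau_n$ come within $1/n$ of the infimum. Then $\sqrt nM(\tau_n)$ is bounded. By A1(ii), $\tau_n=\pi_n+v_n/\sqrt n$ with $\pi_n\in\mathcal Z$ and $v_n$ bounded. Every subsequence has a further subsequence along which $\tau_n\to\tau\in\widetilde{\mathcal T}$ and $v_n\to v$. Along it,

$$\sqrt nM(\tau_n)=\sqrt n\{M(\tau_n)-M(\pi_n)\}\to V(\tau)v.$$

Hence $\liminf f_n\ge\min\kappa$. ■

PROOF OF THEOREM 3.1: Put $p:=e-i$. Since $\mathbb Z_2$ is a field, $w_i(\mathcal E)$ is nonzero on some homology class. By (T1), there are a closed $i$-manifold $Y$ and a continuous $f:Y\to T$ with $\langle w_i(f^*\mathcal E),[Y]\rangle=1$. Replacing $X$ by $X\circ f$ cannot decrease the minimum, so we may assume $T=Y$. If $p=0$, then $X$ always has a zero by (T3). Let $p\ge1$.

A continuous centered Gaussian process has an almost surely uniformly convergent expansion $X=\sum_l\xi_lx_l$, with independent standard normal $\xi_l$ and $x_l(y)=E[\xi_lX(y)]\in\mathcal E_y$ (Bogachev, 1998, Section 3.5). The partial sums also have variance at most $I_d$. By the portmanteau theorem, it is enough to treat

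$$X(y)=A(y)\xi,\qquad \xi\sim N(0,I_N),\qquad\|A(y)\|\le1.$$

Adding zero columns if needed, we take $N>p$. The set $K=\bigcup_y\ker A(y)$ is closed and symmetric, and $\min_y|A(y)\xi|\le d(\xi,K)$. With $K_r:=\{d(\cdot,K)\le r\}$, it remains to prove

$$\gamma(K_r)\ge\Pr(\chi^2_p\le r^2)\quad\text{for all }r>0. \tag{3}$$

Fix $r,\eta,\varepsilon,\Lambda>0$. For $C\in\mathcal C$, define

$$\zeta(C):=\arg\max_{x\in B}\ e^{-\varepsilon|x|^2}\gamma_C\big(B(x,r+\eta)\big).$$

The second factor is log-concave in $x$ by Prékopa's theorem, and it is positive for $x\in C$. The first factor is strictly log-concave, so the maximizer is unique. The objective is jointly continuous in $(C,x)$ and $B$ is compact, so $\zeta$ is continuous. Uniqueness also gives $\zeta(-C)=-\zeta(C)$.

Apply Lemma A1 with the subspaces of Lemma A2. Every final cell has $\zeta(C)\in K$, so Lemma A3 gives

$$\gamma_C(K_{r+\eta})\ge\gamma_C\big(B(\zeta(C),r+\eta)\big)\ge e^{-\varepsilon\Lambda^2}\big\{\Pr(\chi^2_p\le r^2)-N\lambda(C)/\eta^2\big\}.$$

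By symmetry, $K_{r+\eta}$ has the same conditional measure in the half-ball as in $B$. Averaging over the cells, and using Lemma A2 with Jensen's inequality, we obtain

$$\gamma_B(K_{r+\eta})\ge e^{-\varepsilon\Lambda^2}\left\{\Pr(\chi^2_p\le r^2)-\frac N{\eta^2}\left(\frac{2D\Lambda^{2p+2}}{\sqrt t}\right)^{1/(p+1)}\right\}.$$

Let $t\to\infty$, $\varepsilon\to0$, $\Lambda\to\infty$ and $\eta\to0$, in that order. This proves (3). ■

**Lemma A4:** *Let A1 hold, and suppose $\mathcal E$ has $s$ pointwise independent continuous sections over $\widetilde{\mathcal T}$. Then some admissible process $G(\tau)=A(\tau)W$, with $W$ standard normal and $\Omega\equiv I$, satisfies $\chi^2_s\le_{st}J(G)$.*

Proof: Orthonormalize the sections to obtain a $d_\psi\times s$ matrix $U(\tau)$. Extend it continuously to $\mathcal T$ by Tietze's theorem, and divide by $\max\{1,\|U(\tau)\|\}$. For independent standard normal vectors $W_1\in\mathbb R^s$ and $W_2\in\mathbb R^{d_\psi}$, set

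$$G(\tau):=U(\tau)W_1+\big(I-U(\tau)U(\tau)'\big)^{1/2}W_2.$$

Then $\Omega\equiv I$. On $\widetilde{\mathcal T}$ we have $U'U=I_s$ and $U'V=0$, so $U'(G+Vv)=W_1$ for every $v$. Hence $J(G)\ge|W_1|^2$. ■

PROOF OF THEOREM 3.2: (i) Let $S$ be an enclosed component of dimension $j$ with odd Euler characteristic. By Proposition 3.1(ii) and (T3), $w_j(\mathcal E|_S)=w_j(TS)\neq0$. Equation (2) and Theorem 3.1, with $e=q+j$ and $i=j$, give

$$J(G)\le\min_{\tau\in S}|X(\tau)|^2\le_{st}\chi^2_q.$$

By Proposition 3.1(ii), $\mathcal E$ has $q$ independent sections over every component. Lemma A4 then shows that the bound is attained.

(ii) By Proposition 3.1(ii) and Lemma A4, it suffices to find two independent sections of $TS\oplus\mathbb R$ over $S\cap\mathcal T$, for each component $S$ that meets $\mathcal T$. There are three cases.

If $S$ is not enclosed, it has positive dimension. Remove from it one point outside $\mathcal T$. The remainder has no compact component, so by (T4) it carries a nowhere vanishing vector field. This field and the trivial summand give the two sections.

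If $S$ is enclosed and has odd dimension, (T4) again gives such a vector field.

If $S$ is enclosed and has even dimension $j$, then $\operatorname{eu}(S)$ is even by hypothesis. Hence $j\ge2$, and $w_j(TS)=0$ because $S$ is connected. Apply (T5) with $e=j+1$ and $i=j$.

For the last assertion, take $A$ from Lemma A4. In the model $\psi(W,\tau)=M(\tau)+A(\tau)W$, the process $\sqrt n(M_n-M)$ has the law of $G$ for every $n$. So A2 holds with $\widehat\Xi\equiv I$. ■

PROOF OF COROLLARY 3.1: Use Proposition 3.1(iii) and the portmanteau theorem. In case (i) of Theorem 3.2,

$$\limsup_n\Pr(J_n>c_{q,\alpha})\le\Pr(J(G)\ge c_{q,\alpha})\le\alpha.$$

In case (ii), the model constructed there has

$$\liminf_n\Pr(J_n>c_{q,\alpha})\ge\Pr(\chi^2_{q+1}>c_{q,\alpha})>\alpha.\qquad■$$

PROOF OF THEOREM 3.3: We have $\mathcal E\cong TS\oplus\mathbb R^q$. The upper bound follows from (2) and Theorem 3.1 with $i=\omega(S)$. The bundle has $q+s(S)$ independent sections, so Lemma A4 gives the lower bound.

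It remains to show that $s(S)\ge j-\omega(S)$ in the listed cases. This is immediate if $TS\oplus\mathbb R$ is trivial or if $\omega(S)=j$. If $\omega(S)=j-1$, then $\operatorname{eu}(S)$ is even, and the proof of Theorem 3.2(ii) gives $s(S)\ge1$. If $j\le3$ and $\omega(S)=0$, then $S$ is orientable and (T4) applies.

The remaining case is $j=3$ with $\omega(S)=1$. Here $w_2=0$, so (T5) gives three independent sections of $TS\oplus\mathbb R$ over the 2-skeleton. The space of orthonormal 3-frames in $\mathbb R^4$ is $SO(4)$, whose second homotopy group is zero. The sections therefore extend over the 3-cells, and $s(S)\ge2$. ■

PROOF OF THEOREM 4.1: By scale invariance we may take $\mathcal T=\{1\le|\tau|\le2\}$. Assumption A1 holds with $\mathcal O=\mathbb R^{d_\tau+1}$ and $\mathcal Z=\ker\Pi$. Assumption A2 holds with $G(\tau)=\Gamma\tau$, where $\Gamma$ is a centered normal matrix with the covariance of $\Psi_i$.

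The orthogonal complement of the range of $\Pi$ has dimension $e:=q+j$. Let the columns of $H$ be an orthonormal basis for it. Proposition 3.1(iii), which needs no order condition, gives

$$J=\min_{\tau\in\ker\Pi,\ |\tau|=1}|z(\tau)|^2,\qquad z(\tau):=\big(H'\Omega(\tau)H\big)^{-1/2}H'\Gamma\tau.$$

(i) Since $z(-\tau)=-z(\tau)$, the process $X:=\tau\otimes z(\tau)$ is well defined on $\mathbb{RP}^j$. It has norm $|z(\tau)|$ and variance at most $I$, and it is a section of the sum of $e$ copies of the tautological line bundle. That bundle has total Stiefel–Whitney class $(1+a)^e$ in $H^*(\mathbb{RP}^j;\mathbb Z_2)=\mathbb Z_2[a]/(a^{j+1})$. For $i:=e-\nu(q,j)$, we have $0\le i\le j$ and $\binom ei$ odd. Hence $w_i\ne0$, and Theorem 3.1 gives (i).

(ii) and (iii). A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. Suppose there is a nonsingular bilinear map

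$$\mathbb R^{j+1}\times\mathbb R^s\to\mathbb R^{q+j}. \tag{4}$$

We show that then $\overline F_\Pi(x)\ge\Pr(\chi^2_s>x)$.

The map provides $e\times s$ matrices $R(\tau)$, linear in $\tau\in\ker\Pi$ and injective for $\tau\neq0$. Extend $R$ linearly to $\mathbb R^{d_\tau+1}$. Define $\Psi$ by

$$\Psi\tau:=\Pi\tau+HR(\tau)Z+\sqrt\varepsilon\,Z_0\tau,$$

where the vector $Z\in\mathbb R^s$ and the matrix $Z_0$ have independent standard normal entries. Then $\operatorname{Var}(\operatorname{vec}\Psi)\ge\varepsilon I$.

For unit $\tau\in\ker\Pi$, put $R^+:=(R'R)^{-1}R'$ and $y:=RZ+\sqrt\varepsilon H'Z_0\tau$. A Mahalanobis norm cannot increase when one passes to linear combinations, so

$$|z(\tau)|^2=y'(RR'+\varepsilon I)^{-1}y\ \ge\ (R^+y)'\big(I_s+\varepsilon(R'R)^{-1}\big)^{-1}(R^+y).$$

Here $R^+y=Z+\sqrt\varepsilon R^+H'Z_0\tau$, and $R^+$ is bounded on the unit sphere of $\ker\Pi$. As $\varepsilon\to0$, the right side converges to $|Z|^2$ uniformly in $\tau$. Fatou's lemma gives $\liminf_{\varepsilon\to0}\Pr(J>x)\ge\Pr(\chi^2_s>x)$.

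It remains to supply the maps (4). For $s=q$, multiplication of real polynomials is such a map. This proves (iii) when $\binom{q+j}q$ is odd.

By Lucas's theorem, $\binom{q+j}{q}$ is even exactly when the binary expansions of $q$ and $j$ have a 1 in the same position. In that case (4) exists with $s=q+1$, by Proposition 2.4 of Sumi, Miyazaki and Sakata (2017), which rests on constructions of K. Y. Lam. This proves (ii).

Finally, for $r\le9$, a nonsingular bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^e$ exists whenever $\binom ei$ is even for all $e-s<i<r$ (Shapiro, 2000, Chapter 12). For $r=j+1$ and $s=\nu(q,j)$, this condition says that $\binom et$ is even for $q\le t<\nu(q,j)$. That holds by the definition of $\nu$, which proves (iii) for $j\le8$. ■

PROOF OF COROLLARY 4.1: Let $2^b$ be the largest power of two dividing $q$. If $2^b>d_\tau$, then no $j\le d_\tau$ shares a binary 1 with $q$. Hence $\nu(q,j)=q$ for every possible $j$, and Theorem 4.1(i) applies. If $2^b\le d_\tau$, take $\Pi$ with $j=2^b$ and apply Theorem 4.1(ii). In both cases, conclude as in Corollary 3.1. ■
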